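\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp Limits on Learning Rotation Manifolds\\ with Arbitrary Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negrini and Nurbekyan showed that the Wasserstein, linearized Wasserstein, and no-collision distances do not in general make the rotations of a planar image isometric to a circle. We determine how much can be gained by changing the distance and enlarging the target space. For images with angular frequencies at most $L$, the least dimension in which some continuous metric lets every rotation manifold embed isometrically is exactly $2\lfloor\log_2L\rfloor+2$. Among continuous rotation-invariant metrics, the least worst-case distortion in $\R^m$, for fixed $m\ge3$, is $L^{1/(m-1)}$ up to a factor $O(\log^2L)$. In the same class, the least dimension that allows a fixed distortion greater than one has order $\log L/\log\log L$. The lower bounds hold even though every rotation manifold may be embedded separately. The upper bounds are attained by explicit feature maps.
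\end{abstract}

\section{Introduction}

Distance-based manifold learning has two steps. One chooses a distance between data points, and then looks for points of a low-dimensional Euclidean space that reproduce it, for instance by multidimensional scaling (MDS). For images, viewed as probability measures, a good first step can make the second one exact. The Wasserstein distance $W_2$ turns the translations of an image, and also its dilations, into a subset of the plane \cite{HHK}. Negrini and Nurbekyan \cite{NN} proved the same for the much cheaper no-collision distance.

Rotations behave differently. It is shown in \cite{NN} that the rotations of an image need not be isometric to a circle under $W_2$, linearized optimal transportation (LOT), or the no-collision distance. This leaves two ways forward. One could design or learn a better distance, and one could accept a few more dimensions and a moderate distortion. We find the limits of both. Our images are polynomial densities on a disk, bounded above and below, with angular frequencies at most $L$.

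Our first result concerns exact recovery. For \emph{every} continuous metric on these images, some rotation manifold has no isometric embedding in dimension less than $2\lfloor\log_2L\rfloor+2$. One explicit feature map attains this dimension for all $L$ (Theorem~\ref{thm:iso}). Thus the failure found in \cite{NN} is shared by all continuous distances, and no fixed target dimension repairs it.

We then allow distortion. In the plane it is unbounded for every continuous metric, already on ellipses (Proposition~\ref{prp:plane}). In higher dimensions we consider metrics that do not change when both images are rotated together. For each such metric, some rotation manifold needs distortion at least
\[
\frac{L^{1/(m-1)}}{C\log^2L}
\]
in $\R^m$, and the exponent is optimal for every $m\ge3$ (Theorems~\ref{thm:lower} and~\ref{thm:dim}). If the distortion is fixed instead, the optimal dimension has order $\log L/\log\log L$ (Theorem~\ref{thm:dist}). Since $W_2$ achieves distortion $2$ in dimension $O(\log L)$, no invariant metric improves on its dimension by more than a factor $O(\log\log L)$.

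The obstructions come from nearly symmetric images, and this is why the answers are arithmetic. The exact dimension is governed by the longest chain of divisors of an integer $n\le L$. The approximate dimension is governed by the largest number of distinct primes dividing such an integer.

Section~\ref{sec:prior} reviews earlier work, and Section~\ref{sec:prelim} contains definitions and a construction of feature maps. Sections~\ref{sec:iso} and~\ref{sec:dist} treat isometric embeddings and embeddings with distortion. Section~\ref{sec:transport} returns to the Wasserstein and no-collision distances.

\section{Prior work}\label{sec:prior}

Donoho and Grimes \cite{DG} asked which image manifolds are isometric to Euclidean sets, using a renormalized $L^2$ geodesic distance. Hamm, Henscheid, and Kang \cite{HHK} studied this question for $W_2$ and observed approximate circles in experiments with rotations. See \cite{CHKM} for LOT and \cite{HK} for bounds on $W_2$ between affine images. The closest work to ours is \cite[Section~5]{NN}. Its proofs compute the distances among four rotations of an ellipse or a Gaussian, and they exclude exact isometry with a circle. All these results concern a prescribed distance. We know of no earlier bounds that optimize over the distance.

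Other results address a whole space of images at once. There are obstructions to embedding Wasserstein spaces \cite{ANN}, bi-H\"older embeddings of large subsets \cite{LM}, and distortion estimates for quotients by group actions \cite{CIM,BDMQV}. Symmetric inputs are known to obstruct continuous disentanglement and canonicalization \cite{BID,DLS}. Orbits of coprime lengths give lower bounds for the dimension of an equivariant embedding \cite{Wang}. In our problem each orbit has its own embedding, as when MDS is run on one data set at a time. The embeddings need not be equivariant or depend continuously on the image.

We borrow several ideas. Lemma~\ref{lma:BU} is a case of the parametrized Borsuk--Ulam principle \cite{Dold}. Prescribing successive minima by a topological argument, as we do in Proposition~\ref{prp:arcs}, is in the spirit of McMullen's work on well-rounded lattices \cite{McM}. Lemma~\ref{lma:cable} combines the classical nested solid tori of a solenoid with the hierarchical packing used for ultrametrics \cite{BCIS}. Proposition~\ref{prp:W2} is an application of random projections of manifolds \cite{BW}.

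\section{Preliminaries on images and distances}\label{sec:prelim}

\subsection{Rotation manifolds}

We identify $\R^2$ with $\C$ and measure angles in $\T=\R/\Z$. Write $e(t)=\exp(2\pi\mathrm{i}t)$ and $\|t\|=\operatorname{dist}(t,\Z)$, so that $4\|t\|\le|e(t)-1|\le2\pi\|t\|$. Let $B$ be the closed unit disk, $\sigma$ the uniform probability measure on $B$, and $\mathcal P(B)$ the probability measures on $B$ with the weak topology. The rotations of $\mu$ and its \emph{rotation manifold} are
\[
\mu_t=(e(t)x)\sharp\mu,\qquad \M(\mu)=\{\mu_t:t\in\T\}.
\]

\begin{definition}
For an integer $L\ge1$, let $\B_L$ be the set of probability measures $f\sigma$ such that $f=\sum_{|j-l|\le L}c_{jl}x^j\bar x^l$ is a real-valued polynomial with $\frac12<f<\frac32$ on $B$. A metric $D$ on $\B_L$ is
\begin{itemize}
\item \emph{continuous} if $D(f_i\sigma,f\sigma)\to0$ whenever the $f_i$ have bounded degree and converge uniformly to $f$;
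\item \emph{invariant} if $D(\mu_t,\nu_t)=D(\mu,\nu)$ for all $\mu,\nu,t$.
\end{itemize}
A \emph{feature metric} on $X\subset\mathcal P(B)$ is a metric $|\Phi(\mu)-\Phi(\nu)|$, where $\Phi$ is a continuous injection of $X$ into a Hilbert space.
\end{definition}

Feature metrics are continuous. The $L^p$, Wasserstein, and sliced Wasserstein distances are continuous and invariant. So is LOT with a rotationally symmetric reference density, by the stability of optimal maps \cite[Corollary~5.23]{Vil}.

\begin{definition}
The \emph{distortion} $c_m(\mu,D)\in[1,\infty]$ is the infimum of all $K\ge1$ for which some $F:\M(\mu)\to\R^m$ satisfies
\[
D(\mu_s,\mu_t)\le|F(\mu_s)-F(\mu_t)|\le K\,D(\mu_s,\mu_t),\qquad\forall s,t\in\T.
\]
\end{definition}

\subsection{No-collision distances}

Fix a basis $\xi_1,\xi_2$ of $\R^2$. A \emph{slicing schedule} $\mathcal S$ assigns one of these directions to each finite binary word, so that both occur infinitely often along every infinite word. Starting from $\Omega^\mu_\emptyset=\R^2$, one cuts each cell $\Omega^\mu_b$ by a line orthogonal to the direction assigned to $b$. The cut produces a lower cell $\Omega^\mu_{b0}$ and an upper cell $\Omega^\mu_{b1}$ of equal mass.

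Let $\mathcal K$ consist of the compactly supported probability measures that give no mass to the boundary of their support and have a density bounded above and away from zero on it. For $\mu,\nu\in\mathcal K$ there is a $\mu$-a.e.\ unique map $T_\mu^\nu$ sending each $\Omega^\mu_b$ into $\Omega^\nu_b$, up to null sets. It pushes $\mu$ to $\nu$, and
\[
W_{\mathcal S,2}(\mu,\nu)=\|T_\mu^\nu-\mathrm{id}\|_{L^2(\mu)}
\]
is a metric on $\mathcal K$; see \cite{NIO} and \cite[Section~3]{NN}.

\begin{lemma}\label{lma:cont}
On $\mathcal K\cap\mathcal P(B)$ we have $W_{\mathcal S,2}(\mu,\nu)\to0$ uniformly as $\|\mu-\nu\|_{L^1}\to0$.
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be the restrictions of $\mu,\nu$ to $\Omega^\mu_b,\Omega^\nu_b$. Corresponding children carry $\alpha|_H$ and $\beta|_{H'}$ for nested half-planes, say $H\subset H'$. Since $\beta(H'\setminus H)=(\beta-\alpha)(H^c)$, we have $\|\alpha|_H-\beta|_{H'}\|_{L^1}\le\|\alpha-\beta\|_{L^1}$. Hence, if $\|\mu-\nu\|_{L^1}<2^{-k}$, the sets $B\cap\Omega^\mu_b$ and $B\cap\Omega^\nu_b$ meet for every word $b$ of length $k$. The displacement on $\Omega_b^\mu$ is then at most the sum of their diameters, and it is also at most $2$.

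It remains to show that the average of these diameters tends to zero as $k\to\infty$, uniformly in the measure. Let $h_b$ be the width of $B\cap\Omega^\mu_b$ in the direction $\xi_1$, and let $n_b$ count the cuts in that direction leading to $b$. The average of $2^{n_b}h_b$ over words of length $k$ does not increase with $k$, while $\min_bn_b\to\infty$ by K\"onig's lemma. The same applies to $\xi_2$.
\end{proof}

Thus $W_{\mathcal S,2}$ is continuous. Its average over slicing frames, $\big(\int_\T W_{\mathcal S,2}^2(\mu_t,\nu_t)\,dt\big)^{1/2}$, is continuous and invariant.

\subsection{Feature metrics with prescribed rotation manifolds}

The moments $z_{jl}(\mu)=\int x^j\bar x^l\,d\mu$ determine $\mu\in\mathcal P(B)$. They satisfy $z_{jl}(\mu_t)=e((j-l)t)z_{jl}(\mu)$, and we call $j-l$ the \emph{weight} of $z_{jl}$. For $k\ge1$ and $\theta\ge0$ put
\[
s_k(\mu)=\sum_{l\ge0}2^{-k-l}|z_{k+l,l}(\mu)|,\qquad q(\mu,\theta)=\gcd\{k\ge1:s_k(\mu)>\theta\},
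\]
with $\gcd\emptyset=0$. Write $q(\mu)=q(\mu,0)$. Then $\mu_t=\mu$ if and only if $q(\mu)t\in\Z$. For $q\ge1$, let $a_q(\mu)$ be the Lebesgue measure of $\{\theta>0:q(\mu,\theta)=q\}$.

\begin{lemma}\label{lma:chain}
The map $\mu\mapsto(a_q(\mu))_{q\ge1}\in\ell^1$ is continuous and unchanged by rotations. If $q(\mu)=0$, all $a_q(\mu)$ vanish. Otherwise the integers $q$ with $a_q(\mu)>0$ form a finite chain
\[
q(\mu)=q_1\mid q_2\mid\dots\mid q_k,
\]
which we call the chain of $\mu$. If $\mu\in\B_L$, then $q_k\le L$.
\end{lemma}

\begin{proof}
We have $q(\mu,\theta)=q(\nu,\theta)$ unless $\theta$ lies between $s_j(\mu)$ and $s_j(\nu)$ for some $j$. Therefore $\sum_q|a_q(\mu)-a_q(\nu)|\le2\sum_j|s_j(\mu)-s_j(\nu)|$, which proves the first assertion. As $\theta$ decreases, $q(\mu,\theta)$ can only be replaced by one of its divisors, and it equals $q(\mu)$ for all small $\theta$. Finally, $s_j$ vanishes on $\B_L$ for $j>L$.
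\end{proof}

\begin{lemma}\label{lma:realize}
Let $X\subset\mathcal P(B)$ be closed under rotations. Assume that $\mu\mapsto(\beta_q(\mu))_{q\ge1}\in\ell^1$ is nonnegative, continuous on $X$, and unchanged by rotations, and that $\gcd\{q:\beta_q(\mu)>0\}=q(\mu)$. Then there is an invariant feature metric $D$ on $X$ with
\[
D(\mu,\mu_t)^2=\sum_{q\ge1}\beta_q(\mu)\,|e(qt)-1|^2 .
\]
\end{lemma}

\begin{proof}
List all finite products of moments as $Z_1,Z_2,\dots$, and give each the sum of the weights of its factors. For $q\ge0$, let $\Psi_q(\mu)\in\ell^2$ have the entries $2^{-i}Z_i(\mu)$, where $Z_i$ runs over the products of weight $q$. Then $\Psi_q$ is continuous, and $\Psi_q(\mu_t)=e(qt)\Psi_q(\mu)$.

If $\beta_q(\mu)>0$, then $q(\mu)\mid q$. Since $z_{lj}=\overline{z_{jl}}$, the number $q$ is then a sum of weights of nonzero moments, so $\Psi_q(\mu)\ne0$. We may therefore define
\[
\Phi=\Big(\Psi_0,\ \big(\sqrt{\beta_q}\,\Psi_q/|\Psi_q|\big)_{q\ge1}\Big),
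\]
where a component is zero when $\beta_q=0$. Every component is continuous and so is $|\Phi|$, hence $\Phi$ is continuous. A rotation multiplies the $q$th component by $e(qt)$. This gives invariance and the stated formula.

The formula shows that $\Phi(\mu_t)=\Phi(\mu)$ only if $q(\mu)t\in\Z$, that is, only if $\mu_t=\mu$. Now let $\nu\notin\M(\mu)$. By the Stone--Weierstrass theorem, some polynomial in the moments is within $1/3$ of $0$ on $\M(\mu)$ and within $1/3$ of $1$ on $\M(\nu)$. Its average over rotations has the same property and is a linear combination of products of weight zero. Thus $\Psi_0(\mu)\ne\Psi_0(\nu)$, and $\Phi$ is injective.
\end{proof}

When $q(\mu)=0$, the set $\M(\mu)$ is a point. We omit this trivial case in the proofs of upper bounds.

\section{Isometric embeddings}\label{sec:iso}

We show that each time the symmetry group of an image is halved, two more dimensions can be forced.

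\begin{lemma}\label{lma:BU}
Let $\Theta:S^N\times[0,h]\to\R^N$ and $g:S^N\times[0,h]\to\R$ be continuous. Assume that for all $v,t$,
\[
\Theta(-v,t)=-\Theta(v,t),\qquad g(-v,t)=g(v,t),\qquad g(v,0)>0>g(v,h).
\]
Then $\Theta$ and $g$ have a common zero.
\end{lemma}

\begin{proof}
For $N=0$ this is the intermediate value theorem. For $N\ge1$, let $X=\R P^N\times[0,h]$ and use cohomology modulo $2$. Let $\alpha\in H^1(X)$ and $\tau\in H^1(X,\partial X)$ be the generators. By the K\"unneth formula, $\alpha^N\tau\ne0$.

Consider the open subsets $U=\{\Theta\ne0\}$ and $U'=\{g\ne0\}\supset\partial X$ of $X$. On $U$, the odd map $\Theta/|\Theta|$ exhibits $\alpha$ as a pullback from $\R P^{N-1}$. So $\alpha^N$ vanishes on $U$ and lifts to $H^N(X,U)$. The class $\tau$ lifts to $H^1(X,U')$ as the coboundary of the indicator of $\{g>0\}$. Hence $\alpha^N\tau$ lifts to $H^{N+1}(X,U\cup U')$, which forces $U\cup U'\ne X$.
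\end{proof}

Given $D$, let $r(\mu)$ be the least $r$ such that $(\M(\mu),D)$ is isometric to a subset of $\R^r$. Set $r(\mu)=\infty$ if there is no such $r$.

\begin{proposition}\label{prp:two}
Let $D$ be a continuous metric on $\B_L$, and let $1\le q\le L$. If $\mu\in\B_L$ satisfies $\mu_{1/(2q)}=\mu$, then some $\nu\in\B_L$ satisfies $\nu_{1/q}=\nu$ and $r(\nu)\ge r(\mu)+2$.
\end{proposition}

\begin{proof}
We may assume that $r=r(\mu)$ is finite. Put $h=1/(2q)$. Let $V$ be the space of functions $v=Q(|x|^2)\re x^q$, where $Q$ is a real polynomial of degree at most $2r$. It has dimension $2r+1$. For small $v\in V$, the measure $\nu^v=\mu+v\sigma$ belongs to $\B_L$, and
\begin{equation}\label{eq:flip}
\nu^v_{t+h}=\nu^{-v}_t,\qquad \nu^v_{t+2h}=\nu^v_t .
\end{equation}
We are done if $r(\nu^v)=\infty$ for some $v$. Otherwise choose, for each $v$, a curve $\gamma_v$ in a Euclidean space with $|\gamma_v(s)-\gamma_v(t)|=D(\nu^v_s,\nu^v_t)$. Define its midpoints and chords
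\[
b_v(t)=\tfrac12\big(\gamma_v(t)+\gamma_v(t+h)\big),\qquad w_v(t)=\gamma_v(t)-\gamma_v(t+h).
\]
Choose $t_0,\dots,t_r$ such that the points $\gamma_0(t_i)=b_0(t_i)$ are affinely independent, and put $u_i(v)=b_v(t_i)-b_v(t_0)$ for $1\le i\le r$.

By polarization, inner products among the vectors $u_i(v)$ and $w_v(t)$ are linear combinations of squared distances. They are therefore independent of the choice of $\gamma_v$, and continuous in $v$ and the angles. In particular, $u_1(v),\dots,u_r(v)$ remain linearly independent on a small sphere $S^{2r}\subset V$ about the origin. On $S^{2r}\times[0,h]$ define
\[
\Theta(v,t)=\big(\langle w_v(0),u_i(v)\rangle,\ \langle w_v(t),u_i(v)\rangle\big)_{i=1}^r,\qquad g(v,t)=\langle w_v(0),w_v(t)\rangle .
\]
By \eqref{eq:flip}, we may compute the values at $-v$ with the curve $\gamma_v(\cdot+h)$. This preserves the midpoints and reverses the chords, so $\Theta$ is odd and $g$ is even in $v$. No chord vanishes, since $v\ne0$, and $w_v(h)=-w_v(0)$. Thus $g(v,0)>0>g(v,h)$.

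At the common zero given by Lemma~\ref{lma:BU}, the nonzero vectors $w_v(0)$ and $w_v(t)$ are orthogonal to each other and to all $u_i(v)$. The Gram matrix of these $r+2$ vectors is nonsingular, so $r(\nu^v)\ge r+2$.
\end{proof}

\begin{theorem}\label{thm:iso}
Put $m(L)=2\lfloor\log_2L\rfloor+2$.
\begin{enumerate}
\item For every continuous metric $D$ on $\B_L$ there is $\mu\in\B_L$ such that $(\M(\mu),D)$ is not isometric to a subset of $\R^{m(L)-1}$.
\item There is an invariant feature metric $D$ on $\mathcal P(B)$ such that, for all $L$ and all $\mu\in\B_L$, the space $(\M(\mu),D)$ is isometric to a subset of $\R^{m(L)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=\lfloor\log_2L\rfloor$. Start with $\sigma$, for which $r(\sigma)=0$, and apply Proposition~\ref{prp:two} with $q=2^J,2^{J-1},\dots,1$ in turn. The last measure has $r\ge2J+2$.

For the second part, apply Lemma~\ref{lma:realize} with $\beta_q=a_q$. If $q_1\mid\dots\mid q_k$ is the chain of $\mu$, then $\mu_t\mapsto\big(\sqrt{a_{q_j}(\mu)}\,e(q_jt)\big)_{j=1}^k$ is an isometry into $\C^k$. For $\mu\in\B_L$ we have $2^{k-1}\le q_k\le L$, so $k\le J+1$.
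\end{proof}

\section{Embeddings with distortion}\label{sec:dist}

\subsection{Embeddings in the plane}

\begin{proposition}\label{prp:plane}
Let $D$ be a continuous metric on $\B_2$, and let $\mu^u=(1+\frac14\re x^2+u\re x)\sigma$. Then $c_2(\mu^u,D)\to\infty$ as $u\to0$, $u\ne0$. The same holds if $\mu^u$ is uniform on a fixed noncircular ellipse translated to have center $u$, and $D$ is any metric continuous in the parameters of the ellipses.
\end{proposition}

\begin{proof}
Otherwise there are $K<\infty$, nonzero $u_i\to0$, and curves $\gamma_i:\T\to\R^2$ with $\gamma_i(0)=0$ and
\[
D(\mu^{u_i}_s,\mu^{u_i}_t)\le|\gamma_i(s)-\gamma_i(t)|\le K\,D(\mu^{u_i}_s,\mu^{u_i}_t).
\]
The curves are injective and equicontinuous. A subsequence converges uniformly to a curve $\gamma$ obeying the same inequalities with $u=0$. The only nontrivial rotation fixing $\mu^0$ is the half turn, so $\gamma$ runs twice around a Jordan curve. It has winding number $\pm2$ about an interior point, and so does $\gamma_i$ far along the subsequence. This is impossible for a simple closed curve.
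\end{proof}

\subsection{A lower bound for all invariant metrics}

The rotation manifold of a nearly $n$-fold symmetric image consists of $n$ nearby strands. A metric could arrange these strands on many different scales, which would make them easy to embed. The next proposition rules this out for a suitable image when $n$ is a product of distinct small primes.

We use the Poincar\'e--Miranda theorem \cite{Kulpa}: continuous functions $\phi_1,\dots,\phi_k$ on $[0,\eta]^k$ have a common zero if each $\phi_i$ is negative on the face $y_i=0$ and positive on the face $y_i=\eta$.

\begin{proposition}\label{prp:arcs}
Let $n=p_1\cdots p_k\ge2$ be a product of distinct primes, let $P=p_1+\dots+p_k$, and let $D$ be a continuous invariant metric on $\B_n$. Then there are $\mu\in\B_n$, $\lambda>0$, and $n$ arcs in $\M(\mu)$ such that
\begin{enumerate}
\item points on different arcs are at distance at least $\lambda$;
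\item each arc starts within distance $P\lambda$ of $\mu$ and ends at distance at least $n\lambda$ from $\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $y\in[0,\eta]^k$, where $0<\eta<1/(4k)$, put
\[
\mu^y=\Big(1+\tfrac14\re x^n+\sum_{i=1}^ky_i\re x^{n/p_i}\Big)\sigma,\qquad d_y(t)=D(\mu^y,\mu^y_t).
\]
The function $d_y(t)$ is continuous in $(y,t)$. By invariance, it is even and subadditive in $t$, and $D(\mu^y_s,\mu^y_t)=d_y(t-s)$. It vanishes exactly when $t=j/n$ for an integer $j$ divisible by every $p_i$ with $y_i>0$.

In particular, $d_0$ vanishes only on $n^{-1}\Z$. By compactness we can fix $\eta$ and $\kappa>0$ so small that, for all $y\in[0,\eta]^k$,
\begin{equation}\label{eq:far}
d_y\Big(\frac{j+u}{n}\Big)\ge\kappa\qquad\text{whenever }j\in\Z\text{ and }\frac1{4P}\le|u|\le\frac12 .
\end{equation}

\emph{Choice of the image.} Define the continuous functions
\[
\rho_i(y)=\min\Big\{d_y\Big(\frac{j+u}{n}\Big):\ j\in\Z,\ p_i\nmid j,\ |u|\le\frac12\Big\}.
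\]
If $y_i=0$, then $j=n/p_i$ and $u=0$ give $\rho_i(y)=0$. If $y_i>0$, then $\rho_i(y)>0$. Choose $0<\lambda<\kappa/n$ such that $\rho_i>2\lambda$ on the face $y_i=\eta$ for every $i$. The Poincar\'e--Miranda theorem gives a point $y$ with $\rho_i(y)=(1+i/k)\lambda$ for all $i$. Thus
\begin{equation}\label{eq:minima}
\lambda<\rho_1(y)<\rho_2(y)<\dots<\rho_k(y)=2\lambda .
\end{equation}
We take $\mu=\mu^y$.

\emph{Reaching every strand.} Let $t_i=(j_i+u_i)/n$ attain the minimum defining $\rho_i(y)$. Then $p_i\nmid j_i$. Since $2\lambda<\kappa$, \eqref{eq:far} gives $|u_i|<1/(4P)$. For $l>i$ we have $d_y(t_i)<\rho_l(y)$, and so $p_l\mid j_i$.

It follows that each $j\in\{0,\dots,n-1\}$ can be written as
\[
j\equiv n_1j_1+\dots+n_kj_k\pmod n,\qquad n_i\in\Z,\quad |n_i|\le p_i/2 .
\]
Indeed, modulo $p_l$ only the terms with $i\ge l$ remain, and $j_l$ is invertible. So we can solve for $n_k,n_{k-1},\dots,n_1$ in turn. The angle $\tau_j=\sum_in_it_i$ then satisfies
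\begin{equation}\label{eq:tau}
\tau_j=\frac{j+w_j}{n}\ \text{ in }\T,\qquad |w_j|\le\frac18,\qquad d_y(\tau_j)\le\sum_i|n_i|\rho_i(y)\le P\lambda,
\end{equation}
where $w_j=\sum_in_iu_i$.

\emph{The arcs.} Let the $j$th arc be $s\mapsto\mu_{\tau_j+s/n}$ for $0\le s\le1/4$. For $j\ne j'$, angles on the $j$th and $j'$th arcs differ by $(j-j'+u)/n$ with $|u|\le1/2$. Some $p_i$ does not divide $j-j'$, so the first property follows from \eqref{eq:minima}. The bound for the starting points is in \eqref{eq:tau}. Finally, $w_j+\frac14\in[\frac18,\frac38]$ and $P\ge2$, so by \eqref{eq:far} each end point is at distance at least $\kappa>n\lambda$ from $\mu$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $L\ge3$ and every continuous invariant metric $D$ on $\B_L$, some $\mu\in\B_L$ satisfies
\[
c_m(\mu,D)\ge\frac{L^{1/(m-1)}}{C\log^2L},\qquad\forall m\ge2 .
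\]
\end{theorem}

\begin{proof}
Let $N=2\cdot3\cdot5\cdots p$ be the least product of initial primes that exceeds $L$. Then $1<N/L\le p$, and $p=O(\log L)$ by Chebyshev's estimate. Let $p'$ be the least prime with $p'\ge N/L$. We have $p'\le p$, and $p'\le2N/L$ by Bertrand's postulate. Hence $n=N/p'$ is a squarefree integer in $[L/2,L]$, and the sum of its prime factors is $P\le p^2=O(\log^2L)$.

Take $\mu$ from Proposition~\ref{prp:arcs}, and rescale $D$ so that $\lambda=1$. Let $F:\M(\mu)\to\R^m$ be noncontracting and $K$-Lipschitz, and put $R=KP$. It suffices to prove that $n\le(12R)^{m-1}$. This is clear if $R\ge n$.

If $R<n$, the image of each arc meets the sphere of radius $R$ about $F(\mu)$. This sphere therefore contains $n$ points at mutual distance at least $1$. The open balls of radius $1/2$ about them are disjoint and lie in the shell with radii $R\pm1/2$. Comparing volumes gives
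\[
n\le(2R+1)^m-(2R-1)^m\le2m(3R)^{m-1}\le(12R)^{m-1}.\qedhere
\]
\end{proof}

\begin{remark}
Proposition~\ref{prp:arcs} uses only the continuity of the family $\mu^y$ and the list of rotations that fix each member. We may therefore replace the density $f$ of $\mu^y$ by the uniform measure on $\{re(t):0\le r\le1+\varepsilon(f(e(t))-1)\}$. For small $\varepsilon$ these sets are smooth convex bodies. So, for each $m$, every continuous invariant metric on such bodies also has rotation manifolds of arbitrarily large distortion in $\R^m$.
\end{remark}

\subsection{The optimal distortion in a fixed dimension}

In this subsection $d=m-1\ge2$, and implied constants depend only on $d$.

\begin{lemma}\label{lma:loop}
There is $C=C(d)\ge1$ such that, for every integer $b\ge2$, some $Cb$-Lipschitz curve $\gamma:\T\to\R^d$ satisfies $|\gamma|\le Cb^{1/d}$ and $|\gamma(s)-\gamma(t)|\ge1$ whenever $\|s-t\|\ge1/b$.
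\end{lemma}

\begin{proof}
Let $N$ be the least positive even integer with $N^d\ge3b$. The grid graph $\{1,\dots,N\}^d$ has a Hamiltonian cycle, because it contains a spanning $N\times N^{d-1}$ rectangular grid and $N$ is even. Traverse this cycle at constant speed $N^d$. If $\|s-t\|\ge1/b$, the two points are at least $3$ apart along the cycle. They lie on edges without a common vertex, and such edges are at distance at least $1$.
\end{proof}

\begin{lemma}\label{lma:cable}
Let $q_1\mid\dots\mid q_{k+1}=Q$ be distinct positive integers, and let $0=A_0<A_1\le\dots\le A_k$. For $g\in Q^{-1}\Z$, let $j(g)$ be the number of indices $j$ with $q_jg\notin\Z$. Then there is $F:\T\to\R^{d+1}$ such that
\[
\Delta\lesssim|F(t+g+u)-F(t)|\lesssim Q^{1/d}\Delta,\qquad\text{where }\Delta=A_kQ|u|+A_{j(g)},
\]
for all $t\in\T$, $g\in Q^{-1}\Z$, and $|u|\le1/(2Q)$.
\end{lemma}

\begin{proof}
Take $C$ from Lemma~\ref{lma:loop} and put $\Lambda=4C+1$. Round $A_1,\dots,A_k$ up to integer powers of $\Lambda$. Whenever $A_j=A_{j+1}$, delete $A_{j+1}$ and $q_{j+1}$. These steps change $\Delta$ by a factor of at most $\Lambda$, so we may assume that $A_{j+1}\ge\Lambda A_j$.

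Let $\gamma_j$ be the curve of Lemma~\ref{lma:loop} for $b_j=q_{j+1}/q_j$, and set
\[
H(t)=\sum_{j=1}^kA_jq_j^{1/d}\gamma_j(q_jt),\qquad R=2CA_kQ^{1/d}.
\]
The $j$th term has norm at most $CA_jq_{j+1}^{1/d}$ and Lipschitz constant at most $CA_jq_j^{1/d}q_{j+1}$. Thus $|H|\le R$, and $H$ is $RQ$-Lipschitz.

Let $j=j(g)$ and replace $t$ by $t+g$. The terms after the $j$th do not change. If $j\ge1$, then $q_jg\in b_j^{-1}\Z\setminus\Z$, so the $j$th term moves by at least $A_jq_j^{1/d}$. The earlier terms together move by at most $2Cq_j^{1/d}\sum_{i<j}A_i\le\frac12A_jq_j^{1/d}$. In all cases,
\begin{equation}\label{eq:H}
\tfrac12A_{j(g)}\le|H(t+g)-H(t)|\le4CQ^{1/d}A_{j(g)} .
\end{equation}

Write $H=(H_1,\dots,H_d)$ and define
\[
F(t)=\big((2R+H_1(t))\,e(Qt),\,H_2(t),\dots,H_d(t)\big)\in\C\times\R^{d-1}.
\]
For $t'=t+g+u$ we have
\[
|F(t')-F(t)|^2=|H(t')-H(t)|^2+(2R+H_1(t))(2R+H_1(t'))\,|e(Qu)-1|^2 .
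\]
The last term is comparable to $(RQ|u|)^2$, and $|H(t')-H(t+g)|\le RQ|u|$. Hence
\[
|F(t')-F(t)|\asymp RQ|u|+|H(t+g)-H(t)|,
\]
and \eqref{eq:H} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:dim}
For $m\ge3$ and $L\ge3$,
\[
\frac{L^{1/(m-1)}}{C\log^2L}\le\inf_D\sup_{\mu\in\B_L}c_m(\mu,D)\le C_mL^{1/(m-1)},
\]
where $D$ ranges over the continuous invariant metrics on $\B_L$. The upper bound is attained by a feature metric that does not depend on $m$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $1\le q\le L$ and $N=\lfloor L/q\rfloor$, define $\delta_q\ge0$ by $\delta_q(t)^2=\frac1N\sum_{l=1}^N|e(lqt)-1|^2$. We claim that
\begin{equation}\label{eq:delta}
\delta_q(t)\asymp\min\{1,N\|qt\|\}\asymp\min\{1,L\operatorname{dist}(t,q^{-1}\Z)\}.
\end{equation}
Only the lower bound for $\delta_q$ needs an argument. If $N\|qt\|\ge1$, summing the geometric series gives $|\sum_le(lqt)|\le N/2$, so $\delta_q(t)\ge1$. Otherwise we keep the terms with $l\le\max\{1,N/2\}$, for which $|e(lqt)-1|\ge4l\|qt\|$.

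Lemma~\ref{lma:realize} gives an invariant feature metric on $\B_L$ with
\[
D(\mu,\mu_t)^2=\sum_{q\le L}a_q(\mu)\,\delta_q(t)^2,
\]
because the frequencies that occur are multiples of $q(\mu)$ and include $q(\mu)$.

Fix $\mu$ with chain $q_1\mid\dots\mid q_k$. Choose a multiple $Q=q_{k+1}$ of $q_k$ in $(L,2L]$, and put $A_j=(\sum_{i\le j}a_{q_i}(\mu))^{1/2}$. Every angle has the form $g+u$ with $g\in Q^{-1}\Z$ and $|u|\le1/(2Q)$. By \eqref{eq:delta}, $\delta_{q_i}(g+u)$ is comparable to $1$ for $i\le j(g)$ and to $Q|u|$ for $i>j(g)$. Therefore
\[
D(\mu_t,\mu_{t+g+u})\asymp A_kQ|u|+A_{j(g)} .
\]
With $F$ from Lemma~\ref{lma:cable}, the map $\mu_t\mapsto F(t)$ is well defined and has distortion $O(Q^{1/d})$.
\end{proof}

\subsection{The optimal dimension for a fixed distortion}

Let $\omega_L$ be the largest number of distinct prime factors of a positive integer $n\le L$. The prime number theorem gives $\omega_L\sim\log L/\log\log L$.

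\begin{theorem}\label{thm:dist}
For $K>1$, let $m_K(L)$ be the least $m$ such that some continuous invariant metric $D$ on $\B_L$ has $c_m(\mu,D)\le K$ for all $\mu\in\B_L$. Then, as $L\to\infty$ with $K$ fixed,
\[
\big(\tfrac12-o(1)\big)\,\omega_L\le m_K(L)\le4\omega_L+4 .
\]
The upper bound is attained by a feature metric.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives $m_K(L)-1\ge\log L/\log(CK\log^2L)$, which is the lower bound.

For each prime $p\le L$ write $L!=p^{J_p}M_p$ with $p\nmid M_p$. For $q\le L$ put $q^*=\prod_{p\mid q}p^{J_p}$. Given a large number $\Lambda$, consider
\begin{equation}\label{eq:primes}
D(\mu,\mu_t)^2=\sum_{q\le L}a_q\,|e(q^*t)-1|^2+\sum_{p\le L}\sum_{j=0}^{J_p}\alpha_{p,j}^2\,|e(p^jM_pt)-1|^2,
\end{equation}
where $a_q=a_q(\mu)$ and
\[
\alpha_{p,j}=\Lambda^{j}\Big(\sum_{q:\,p\mid q}a_q\Big)^{1/2}\Big(\sum_{q:\,p^{j+1}\nmid q}a_q\Big)^{1/2}.
\]
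Let $q_1\mid\dots\mid q_k$ be the chain of $\mu$. Then $\alpha_{p,j}>0$ exactly when $p\mid q_k$ and $p^{j+1}\nmid q_1$. So every frequency with a positive coefficient in \eqref{eq:primes} is a multiple of $q_1$. These frequencies include $q_1^*$. For each $p\mid q_1$, they also include $p^jM_p$, where $p^j$ is the largest power of $p$ dividing $q_1$. Their greatest common divisor is therefore $q_1$, and Lemma~\ref{lma:realize} realizes \eqref{eq:primes} by an invariant feature metric.

The numbers $q_i^*$ take at most $\omega_L+1$ values, so the first sum in \eqref{eq:primes} is the squared chord length of a curve in $\C^{\omega_L+1}$. At most $\omega_L$ primes contribute to the second sum. Fix one of them, drop the subscript $p$ from $J_p$ and $\alpha_{p,j}$, and note that $\alpha_j\le\alpha_{j+1}/\Lambda$. We represent its contribution by the curve
\[
F_p(t)=\Big(\alpha_J\,e(L!\,t),\ \sum_{j<J}\alpha_j\,e(p^jM_pt)\Big)\in\C^2 .
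\]

To estimate the error, put $\Delta_j=\alpha_j|e(p^jM_pt)-1|$ and $\Delta_{-1}=0$. Write $M_pt=g+u$ with $g\in p^{-J}\Z$ and $|u|\le p^{-J}/2$. Let $i$ be the largest nonnegative index with $p^ig\notin\Z$, or $i=-1$ if there is none.

For $i<j<J$ we have $\|p^jM_pt\|=p^j|u|\le\|p^JM_pt\|$, so $\Delta_j\le\Lambda^{j-J}\Delta_J$. For $0\le j<i$ we use $\|p^iM_pt\|\ge1/(2p)$, which gives $\Delta_j\le2\alpha_j\le p\Lambda^{j-i}\Delta_i$. Thus
\[
\sum_{j\ne i,J}\Delta_j\le\frac{L}{\Lambda-1}(\Delta_i+\Delta_J).
\]
Consequently $|F_p(s+t)-F_p(s)|$ and $(\sum_j\Delta_j^2)^{1/2}$ both equal $(1+O(L/\Lambda))(\Delta_i^2+\Delta_J^2)^{1/2}$, uniformly in $\mu,p,s,t$.

If $\Lambda$ is large in terms of $K$ and $L$, the direct sum of all these curves has distortion at most $K$. The first coordinates of the $F_p$ are constant multiples of the same function $e(L!\,t)$, so together they need only one complex dimension. The total complex dimension is at most $(\omega_L+1)+1+\omega_L$.
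\end{proof}

\section{Transportation distances}\label{sec:transport}

\subsection{Wasserstein distances}

Standard tools show that $W_2$ is close to the limit set by Theorem~\ref{thm:dist}.

\begin{proposition}\label{prp:W2}
There is an absolute constant $C$ such that $c_m(\mu,W_2)\le2$ whenever $L\ge2$, $\mu\in\B_L$, and $m\ge C\log L$.
\end{proposition}

\begin{proof}
Let $\|g\|_*=\sup\{\int g\phi\,d\sigma:\int|\nabla\phi|^2d\sigma\le1\}$, a rotation-invariant Hilbert norm on functions of mean zero. For probability densities $f,f'$ with values in $[\frac12,\frac32]$, we have
\[
\sqrt{2/3}\,\|f-f'\|_*\le W_2(f\sigma,f'\sigma)\le\sqrt2\,\|f-f'\|_*
\]
by \cite[Section~5.5.2]{San}. Different angular frequencies are orthogonal in this norm. Up to distortion $\sqrt3$, the space $(\M(\mu),W_2)$ is therefore a curve $\gamma(t)=(r_ke(kt))_{k=1}^L$ in $\C^L$.

The spherical curve $(\gamma(t)-\gamma(0))/|\gamma(t)-\gamma(0)|$, $0<t<1/q(\mu)$, meets almost every real hyperplane through the origin at most $2L$ times. By Crofton's formula its length is at most $2\pi L$. All other normalized chords of $\gamma$ arise from it by the unitary maps $\operatorname{diag}(e(ks))$, which are $2\pi L$-Lipschitz in $s$. Hence the set $E$ of normalized chords can be covered by $O(L^2/\varepsilon^2)$ balls of radius $\varepsilon\le1$. By Dudley's inequality, its Gaussian width is $w=O(\sqrt{\log L})$.

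For a set $E$ of unit vectors with Gaussian width $w$, Gordon's theorem \cite{Gordon} gives a linear map $A$ into dimension $O(1+w^2)$ with $1\le|Av|\le1.1$ on $E$. Since $1.1\sqrt3<2$, the claim follows.
\end{proof}

\subsection{No-collision distances}

By Lemma~\ref{lma:cont}, the lower bounds in Theorem~\ref{thm:iso} and Proposition~\ref{prp:plane} apply to $W_{\mathcal S,2}$, and Theorem~\ref{thm:lower} applies to its average over frames. Keeping the frame fixed does not give bounded distortion on $\mathcal K$ either.

\begin{proposition}
For every slicing schedule $\mathcal S$ and every $n\ge2$, there is $\mu\in\mathcal K$ whose rotations $\mu_{j/n}$, $0\le j<n$, are distinct and equidistant under $W_{\mathcal S,2}$. Consequently $c_m(\mu,W_{\mathcal S,2})\ge(n^{1/m}-1)/2$ for all $m$.
\end{proposition}

\begin{proof}
Choose $k$ with $2^k>n$. Choose a unit vector $\zeta$ such that $0$ and the points $\zeta_j=e(j/n)\zeta$ have distinct projections on each slicing direction. Let $\mu$ spread mass $2^{-k}$ uniformly over each disk of radius $\varepsilon$ centered at $(1+\varepsilon)\zeta_0,\zeta_1,\dots,\zeta_{n-1}$. Spread the remaining mass uniformly over the disk of radius $\varepsilon$ centered at $0$. In $\mu_{j/n}$, the displaced disk is the one near $\zeta_j$. For small $\varepsilon$, the projections of the $n+1$ disks are disjoint, and their order does not depend on $j$.

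A cell of depth at most $k$ carries some whole outer disks and a part of the central disk, and neither the labels of those disks nor that part depend on $j$. This follows by induction. Each piece in the cell has mass in $2^{-k}\Z$, so a cut through an outer disk would produce masses outside $2^{-k}\Z$. The split is thus determined by the order of the pieces and by the central part.

At depth $k$, each outer disk has a cell of its own. Since median cuts commute with translations, the no-collision map between two of these measures translates each outer disk to its counterpart and fixes the central disk. All squared distances therefore equal $2^{1-k}\varepsilon^2$. Comparing volumes of balls shows that an embedding in $\R^m$ with distortion $K$ requires $n\le(2K+1)^m$.
\end{proof}

\begin{remark}
We do not know whether Theorem~\ref{thm:lower} holds for all continuous metrics, without invariance. We have also not determined the logarithmic factor in Theorem~\ref{thm:dim} or the constant in Theorem~\ref{thm:dist}. The feature metrics above serve to show sharpness, and we do not claim that they recover translations or dilations.
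\end{remark}

\end{document}
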